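# SEVERAL CHANCE CONSTRAINTS: WORST-CASE RELIABILITY AND SAMPLE SIZE OF THE SAMPLED PENALTY REFORMULATION

Claude

*Autonomous unpublished manuscript*

We study the penalty reformulation of convex programs with several chance constraints when all expectations are estimated from one sample. For each power penalty we construct a fixed convex problem in three variables which the exact reformulation solves for a range of penalty parameters. Its sampled version fails almost surely for all large samples and all penalty parameters. It returns either the most expensive point, or a point that satisfies one constraint in every scenario and yet violates it with the combined probability of all the others. For two joint linear chance constraints with at most $k$ rows, linear penalties and a fixed dimension $n\ge5$, we find the worst-case sample size after which a constraint without sampled violations has violation probability at most $\varepsilon$. At fixed confidence it is $(n/2+O(1))\,\varepsilon^{-1}\ln(k/\varepsilon)$ as $\varepsilon\to0$. The covering term in the known estimate for Lipschitz constraints is also shown to be necessary.

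*Keywords:* chance constraints, penalty functions, sample approximation, sample size, lower bounds

*Classification:* 90C15, 90C25

## 1. INTRODUCTION

A decision taken under uncertainty often has to meet several requirements, each with its own reliability. This leads to the problem

$$\min\{f(x):\ x\in X,\ q_j(x)\le\varepsilon_j,\ j=1,\dots,m\},\qquad q_j(x)=P\Big(\max_{i\le k_j}g_{ji}(x,\omega)>0\Big),\tag{1}$$

where $X\subseteq\mathbb R^n$ and $\omega$ is random. Given independent scenarios $\omega^1,\dots,\omega^S$, one can replace $q_j$ by the sample frequency $\hat q_j$ and solve the direct approximation

$$\min\{f(x):\ x\in X,\ \hat q_j(x)\le\gamma_j,\ j=1,\dots,m\}.\tag{2}$$

Alternatively, one can move expected penalties for the violations into the objective and replace them by sample means. This needs no additional binary variables.

The penalty approach was justified for one chance constraint in [3, 9]. Branda [2] proved its asymptotic equivalence with (1) for several joint chance constraints. He also extended the sample size estimates of [15] to this case, and found both approximations reliable on a portfolio problem with one chance constraint. His estimates are uniform in $x$, so they also apply to a penalty solution that meets the sampled constraints. They contain the term $\ln|X|$, or $n\ln(LD/\tau)$ for $L$-Lipschitz constraints satisfied with a margin $\tau$ on a set of diameter $D$.

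As pointed out in [2], better results can be expected under convexity. For convex scenario programs, the dimension is the only feature of the problem that enters the sample size [5, 6]. Garatti and Campi [11] extended this theory to penalized constraints and bounded the probability that *some* constraint is violated. Guarantees for individual constraints are given in [4, 12, 18], where each constraint has its own sample. When the objective and the constraints share a sample, the known bounds involve further parameters, such as the Vapnik–Chervonenkis dimension [7, 14].

We will show that the expected improvement fails for the penalty approach once two chance constraints share a sample. For convex constraints, the total violation frequency is the best possible distribution-free bound on a single violation probability. It is attained in the limit by a fixed problem in $\mathbb R^3$, and no choice of the penalty parameter helps. For linear constraints, the sampled penalty problem can imitate an arbitrary rule for selecting a point consistent with the sample. Consequently, its single solution requires nearly the same sample size as all of $\mathbb R^n$ at once, including the leading constant.

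Several ingredients are borrowed. Overfitting of convex sample averages in high dimension is studied in [10], and [19] stores a sample in a few coordinates to analyze gradient methods. Rationally independent Cantor sets are classical [17]. Selecting unobserved points to defeat a consistent rule is a standard device, see [1]. Our upper bound combines the methods of [8] and [13].

Section 2 treats convex constraints and Section 3 linear ones. Section 4 compares the results with the direct approximation, and Section 5 concludes.

## 2. REFORMULATION ON A COMMON SAMPLE

We call the problem *convex* if $X$ is nonempty, compact and convex, and $f$ and all $g_{ji}(\cdot,\omega)$ are continuous and convex on $X$. It is *linear* if $X$ is a polytope and these functions are affine. In general statements, all events are assumed measurable.

Let $p_j=\vartheta_j(g_{j1},\dots,g_{jk_j})$, where $\vartheta_j$ is continuous, nondecreasing, zero on the nonpositive orthant and positive elsewhere. The standard choices are $\vartheta^{1,r}(u)=\sum_i([u_i]^+)^r$ with $r>0$, and $\vartheta^2(u)=\max_i[u_i]^+$. With $p=\sum_jp_j$ and $N>0$, the exact and the sampled penalty problems are

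$$\min_{x\in X}\ f(x)+N\,\mathbb E[p(x,\omega)],\tag{3}$$

$$\min_{x\in X}\ f(x)+\frac NS\sum_{s=1}^Sp(x,\omega^s).\tag{4}$$

For compact $X$ and continuous $f$, the equivalence theorem of [2] assumes that

(i) the constraint functions are almost surely continuous;

(ii) the penalties are dominated by a random variable with a finite moment of some order above one;

(iii) some point of $X$ satisfies all constraints almost surely;

(iv) $P(g_{ji}(x,\omega)=0)=0$ for all $x,i,j$.

We first recall what convexity does give. Put $q(x)=P(p(x,\omega)>0)$ and let $\hat q$ be its sample version. The *first minimizer* of a function is its lexicographically smallest minimizer. We use the following standard fact.

**(H)** The first minimizer $\bar x$ of a continuous convex function over a nonempty intersection of finitely many closed convex subsets of $X$ remains the first minimizer when only a suitable $n$ or fewer of them are kept.

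Indeed, the points of $X$ preferred to $\bar x$ form a convex set that misses the intersection, and Helly's theorem applies.

The next statement is a variant of the results of [11]. We include a proof that needs no nondegeneracy assumption.

**Proposition 2.1.** Let the problem and the functions $\vartheta_j$ be convex, fix $N$, and let $\hat x$ be the first minimizer of (4). If $\varepsilon\in(0,1)$, $S>n$ and $0\le\gamma S\le\varepsilon(S-n)$, then

$$P\big(\hat q(\hat x)\le\gamma,\ q(\hat x)>\varepsilon\big)\le(S+1)^{n+1}P\big(\mathrm{Bin}(S-n,\varepsilon)\le\gamma S\big).$$

*Proof.* For disjoint index sets $B,I$, let $x_{B,I}$ be the first minimizer of $f+\frac NS\sum_{s\in I}p(\cdot,\omega^s)$ subject to $p(\cdot,\omega^s)=0$ for $s\in B$, whenever this is feasible. If $Q$ is the set of scenarios violated by $\hat x$, then $\hat x=x_{Q^c,Q}$. By (H), $\hat x=x_{B,Q}$ for some $B\subseteq Q^c$ with $|B|\le n$.

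Fix $B$, condition on its scenarios and renumber the others $1,\dots,T$. Let $u\le\gamma S$ and $u\le t\le T$. For $Q\subseteq\{1,\dots,t\}$, consider the event that $x_{B,Q}$ violates exactly the scenarios of $Q$ among the first $t$. On this event $x_{B,Q}=x_{B,\{1,\dots,t\}}$, because the added terms are nonnegative and vanish at $x_{B,Q}$. These events are therefore disjoint, which gives

$$\binom tu\,\mathbb E\big[I_G(1-V)^{t-u}\big]\le1.$$

Here $V=q(x_{B,\{1,\dots,u\}})$, and $G$ is the event that this point violates all of the first $u$ scenarios. The pair $(B,u)$ thus contributes at most

$$\binom Tu\mathbb E\big[I_G\,I_{\{V>\varepsilon\}}(1-V)^{T-u}\big]\le\frac{\binom Tu}{\binom tu}(1-\varepsilon)^{T-t}=\frac{P(\mathrm{Bin}(T,\varepsilon)=u)}{P(\mathrm{Bin}(t,\varepsilon)=u)}.$$

Since $u\le\varepsilon T$, we can choose $t\le T$ with $\lfloor(t+1)\varepsilon\rfloor=u$. Then $u$ is a mode of $\mathrm{Bin}(t,\varepsilon)$, so the denominator is at least $1/(S+1)$. Now sum over $u$ and over the at most $(S+1)^n$ sets $B$. □

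Hoeffding's inequality and a union bound over $\gamma\in\{0,1/S,\dots,1\}$ yield

$$q_j(\hat x)\le q(\hat x)\le\min\Big\{1,\sum_{i=1}^m\hat q_i(\hat x)\Big\}+o_P(1)\qquad(S\to\infty),\tag{5}$$

uniformly over convex problems in $\mathbb R^n$. Problem (1) calls for $\hat q_j(\hat x)$ in place of the sum. Our first theorem shows that the whole sum is needed.

**Theorem 2.2.** Let $m\ge2$, $r>0$ and $\pi_1,\dots,\pi_{m-1}\in(0,1)$. Put $\sigma=\min\{1,\sum_j\pi_j\}$ and $N_0=\min\{1,1/r\}$, and use the penalty $\vartheta^{1,r}$. There is a convex problem in $\mathbb R^3$ with $k_1=\dots=k_m=1$, satisfying (i)–(iii), with the following properties.

(a) The objective is affine, $f(X)=[0,1]$, and $f=1$ at exactly one point $x^\circ\in X$.

(b) For $N\le N_0$, problem (3) has a unique solution $x^*$. It satisfies $f(x^*)=0$, $q_j(x^*)=\pi_j$ for $j<m$, and $q_m(x^*)=0$.

(c) Almost surely there is $S_0$ such that, for all $S\ge S_0$ and all $N>0$, every solution $\hat x\ne x^\circ$ of (4) satisfies

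$$q_j(\hat x)=\pi_j\quad(j<m),\qquad \hat q_m(\hat x)=0,\qquad q_m(\hat x)=\sigma.$$

(d) For $N\le N_0$ and $S\ge S_0$, the solution of (4) is unique and $f(\hat x)=0$. Almost surely, $\hat x\to x^*$ and $\hat q_j(\hat x)\to\pi_j$ for $j<m$.

*Proof.* The first $m-1$ penalties will move the solution to a point that identifies the scenarios violating them. The last constraint will accept this point for exactly those scenarios, among all for which it is active.

*Step 1: the distribution.* For $l=1,2,\dots$ choose $2^l$ disjoint nondegenerate closed intervals in $[1,2]$ of length at most $2^{-l}$, two inside each interval of the preceding stage. We require that $\sum_ic_it_i\ne0$ whenever $t_i$ lies in the $i$-th interval and the integers $c_i$ satisfy $0<\max_i|c_i|\le l$. Sufficiently short intervals around rationally independent centres have this property.

The resulting Cantor set $C$ is linearly independent over $\mathbb Q$, since a relation between distinct points would contradict the requirement at a late stage. Let $a$ have the nonatomic distribution on $C$ that gives mass $2^{-l}$ to each interval of stage $l$, and put $\bar a=\mathbb E[a]$.

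Let $U$ be uniform on $[0,1]$ and independent of $a$, and set $\omega=(a,U)$. Choose intervals $E_1,\dots,E_{m-1}$ of lengths $\pi_1,\dots,\pi_{m-1}$ whose union is $[0,\sigma]$.

*Step 2: the constraints.* For $a\in C$ and an integer $h\ge1$, let

$$T_h(a)=\Big\{t=\frac{a+a_2+\dots+a_h}{h}:\ a_2,\dots,a_h\in C,\ |t-\bar a|\le h^{-1/3}\Big\},\qquad T(a)=\{\bar a\}\cup\bigcup_{h\ge1}T_h(a).$$

Each $T_h$ has a compact graph, and the values shrink to $\bar a$ as $h\to\infty$. Hence $T$ has a compact graph.

Put $\beta(t)=(1,t)$, $c(t)=\beta(t)/\|\beta(t)\|$ and $K(a)=\operatorname{conv}c(T(a))$, with the Euclidean norm. Points of the unit circle are extreme in the unit disc, so

$$c(t)\in K(a)\iff t\in T(a).\tag{6}$$

Define

$$X=\{z\cdot(y,1):\ y\in\mathbb R^2,\ \|y\|\le1,\ 0\le z\le1\},\qquad f=1-z,\qquad x^\circ=0,$$

$$\phi(y,a)=\frac{16+\|y-\beta(a)\|^2}{32m}.$$

For $j<m$, let $g_j=z\,\phi(y,a)^{1/r}$ if $U\in E_j$. Let $g_m=z\operatorname{dist}(y,K(a))$ if $U\le\sigma$. In all other cases the constraint functions equal $-1$.

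We have $\|y-\beta(a)\|<4$, so $0<\phi<1/m$. The function $\rho\mapsto(16+\rho^2)^{1/r}$ is nondecreasing and convex on $[0,4]$, because its second derivative has the sign of $16+(2/r-1)\rho^2$. Thus each nonconstant $g_j$ is the perspective of a continuous convex function on the disc, and is continuous and convex on $X$. Measurability in $a$ follows from the compactness of the graph of $K$. Conditions (i)–(iii) and (a) are now clear.

*Step 3: the sampled solution.* Let $\nu^s$ be the number of intervals $E_j$ containing $U^s$, and put

$$h=\sum_{s=1}^S\nu^s,\qquad \hat a=\frac1h\sum_{s=1}^S\nu^sa^s.$$

Almost surely, $h/S\to\sum_j\pi_j>0$. The variables $\nu^s(a^s-\bar a)$ are independent, bounded and centred, so their sum is almost surely $O(\sqrt{S\ln S})$. Moreover, $P(h\ge1,\ \hat a=\bar a)=0$ for each $S$, since $a$ has no atoms. Hence, almost surely, there is $S_0$ such that

$$h\ge1,\qquad 0<|\hat a-\bar a|\le h^{-1/3}\qquad\text{for all }S\ge S_0.\tag{7}$$

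The objective of (4) equals

$$1-z+\frac NS\,z^r\Big[\sum_s\nu^s\phi(y,a^s)+\sum_{s:\,\nu^s\ge1}\operatorname{dist}(y,K(a^s))^r\Big].$$

The first sum is a constant plus $h\|y-\beta(\hat a)\|^2/(32m)$. As $\beta(\hat a)$ lies outside the disc, its unique minimizer on the disc is $c(\hat a)$. By (7), $\hat a\in T_h(a^s)$ whenever $\nu^s\ge1$, so the second sum vanishes at $c(\hat a)$.

Therefore, for every $N$, each solution with $z>0$ has $y=c(\hat a)$ and $\hat q_m=0$. It violates a constraint $j<m$ exactly when $U\in E_j$.

*Step 4: its reliability.* Let $a\in C$ differ from $a^1,\dots,a^S$. If $\hat a\in T_{h'}(a)$ for some $h'$, we obtain a rational relation between points of $C$ in which $a$ has a nonzero coefficient. This is impossible. Since $\hat a\ne\bar a$, (6) gives $c(\hat a)\notin K(a)$. Thus almost every new scenario with $U\le\sigma$ violates the last constraint. This proves (c).

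At $y=c(\hat a)$ the objective is $1-z+N\kappa z^r$ with $0<\kappa<1$. Let $N\le N_0$. If $r\ge1$, this function is strictly decreasing on $[0,1]$. If $r<1$, it is at least $1-(1-N\kappa)z$, with equality at $z=1$. In both cases $z=1$ is the unique minimizer, and (d) follows.

For (3), the same argument applies with $\bar a$ in place of $\hat a$. It gives $x^*=(c(\bar a),1)$, and $q_m(x^*)=0$ because $\bar a\in T(a)$ for all $a$. □

Suppose that $\varepsilon_j\ge\pi_j$ for $j<m$ and $\varepsilon_m<\sigma$. Then $x^*$ solves (1), while the only feasible point that (4) can return for large samples is the most expensive point of $X$.

For instance, take $m=21$, all levels equal to $0.1$ and all $\pi_j=0.05$. The first twenty constraints hold at $\hat x$ with probability $0.95$. The last one holds in every sampled scenario, but with probability zero. An independent validation sample, as used in [2], detects this failure, but changing $N$ does not repair it.

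**Remark 2.3.** The proof uses only that the last penalty is nonnegative and vanishes at the solution. It may therefore be given its own parameter, replaced by any other penalty, or replaced by hard constraints. In particular, no feasibility bound in terms of the dimension alone holds when a convex sample average is minimized under convex constraints drawn from the same sample, cf. [7, 14].

**Remark 2.4.** Condition (iv) must fail in Theorem 2.2, because it makes $q_m$ continuous at $x^*$. It does not, however, yield a uniform sample size; see Theorem 3.4.

## 3. SAMPLE SIZES FOR LINEAR CONSTRAINTS

In this section the penalty is $\vartheta^{1,1}$ or $\vartheta^2$, so that (4) is a linear program for a linear problem. Let $S^*(n,k,\varepsilon,\delta)$ be the least $S_0$ such that

$$P\big(\text{some solution }\hat x\text{ of (4) has }\hat q_2(\hat x)=0\text{ and }q_2(\hat x)>\varepsilon\big)\le\delta$$

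for all $S\ge S_0$, all $N>0$ and all linear problems in $\mathbb R^n$ with $m=2$ and $k_1,k_2\le k$. The test $\hat q_2=0$ is the strictest one, so lower bounds on $S^*$ apply to every sample level $\gamma_2\ge0$.

**Theorem 3.1.** Fix $n\ge5$ and $\delta\in(0,1)$. As $\varepsilon\to0$, uniformly in $k\ge1$,

$$\Big\lfloor\frac{n-3}2\Big\rfloor-o(1)\ \le\ \frac{\varepsilon\,S^*(n,k,\varepsilon,\delta)}{\ln(k/\varepsilon)}\ \le\ \Big\lfloor\frac n2\Big\rfloor+o(1).$$

The lower bound holds already for problems that satisfy (i)–(iv) and whose first constraint is a single row, violated at the solution with any fixed probability $\sigma\in(0,1)$. The upper bound holds simultaneously for all points of $\mathbb R^n$.

The proof occupies Sections 3.1–3.3.

### 3.1. Realization of an arbitrary selection rule

Let $\mathcal L$ be a finite set of labels with the uniform distribution $\lambda_0$. Each label $\ell$ carries affine functions $h_{\ell1},\dots,h_{\ell k}$ on $\mathbb R^d$, and a point *passes* $\ell$ if all of them are nonpositive there.

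Let $\Delta$ be the finite set consisting of $\lambda_0$ and the empirical distributions of all sequences of between $1$ and $S$ labels. A *rule* is any map $A:\Delta\to\mathbb R^d$ such that $A(\lambda)$ passes every label in the support of $\lambda$.

**Lemma 3.2.** For every rule $A$ and every $\sigma\in(0,1)$, there is a linear problem in $\mathbb R^{d+3}$ with $m=2$, $k_1=1$, $k_2=k$ and $f(X)=[0,1]$ that satisfies (i)–(iv). Its scenario is *active* with probability $\sigma$ and then carries a uniformly distributed label. Moreover:

(a) For $N\le1$, problem (3) has a unique solution, and $f=0$, $q_1=\sigma$, $q_2=0$ there.

(b) Suppose that the sample contains active scenarios, and let $\hat\lambda$ be the empirical distribution of their labels. For every $N>0$, each solution $\hat x$ of (4) with $f(\hat x)\le0.99$ satisfies

$$q_1(\hat x)=\sigma,\qquad\hat q_2(\hat x)=0,\qquad q_2(\hat x)=\sigma\,\lambda_0\{\ell:\ A(\hat\lambda)\text{ does not pass }\ell\}.$$

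For $N\le1$, the solution is unique and $f(\hat x)=0$.

*Proof.* Choose numbers $a_\ell\in[0,1]$ such that the means $t_\lambda=\sum_\ell\lambda(\ell)a_\ell$, $\lambda\in\Delta$, are distinct. This excludes only finitely many hyperplanes. Put

$$v_\lambda=(A(\lambda),t_\lambda,t_\lambda^2),\qquad F=\operatorname{conv}\{v_\lambda:\lambda\in\Delta\},$$

$$X=\{z\cdot(y,t,w,1):\ (y,t,w)\in F,\ 0\le z\le1\},\qquad f=1-z.$$

Choose $\eta>0$ such that $100\eta$ is smaller than $1/4$ and than every positive value $h_{\ell i}(A(\lambda))$. In an inactive scenario, all rows equal $-1$. An active scenario consists of a label $\ell$ and an independent variable $\xi$, uniform on $[0,\eta]$. Its rows are

$$g_1=\frac z4\,(1+w-2a_\ell t+a_\ell^2)-\xi,\qquad g_{2i}=z\,h_{\ell i}(y)-\xi.$$

They are affine in $x=(zy,zt,zw,z)$. Conditions (i) and (ii) are clear, (iii) holds at $x=0$, and (iv) holds because of $\xi$.

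At $v_\lambda$ the expression $w-2a_\ell t+a_\ell^2$ equals $(t_\lambda-a_\ell)^2$, so it lies in $[0,1]$ on $F$. Fix $z\ge0.01$. Then $g_1>0$ on the whole slice for every active scenario. Hence the first sampled penalty is a strictly increasing affine function of $w-2t_{\hat\lambda}t$. At $v_\lambda$ this quantity equals

$$(t_\lambda-t_{\hat\lambda})^2-t_{\hat\lambda}^2,$$

so its unique minimizer on $F$ is $v_{\hat\lambda}$. The second sampled penalty vanishes there, because $A$ is a rule.

Thus every solution with $z\ge0.01$ has the form $z\cdot(v_{\hat\lambda},1)$. By the choice of $\eta$, we have $g_{2i}>0$ at this point exactly when $h_{\ell i}(A(\hat\lambda))>0$. This gives the formulas in (b).

Let $N\le1$. The objective of (4) is at most $1/2$ at $(v_{\hat\lambda},1)$, and exceeds $0.99$ wherever $z<0.01$. Along $z\cdot(v_{\hat\lambda},1)$, $z\ge0.01$, its slope is at most $-1/2$. So $(v_{\hat\lambda},1)$ is the unique solution. The same argument with $\lambda_0$ proves (a). □

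### 3.2. Lower bound

Let $1\le b<M$, and let $h_1,\dots,h_M$ be affine functions on $\mathbb R^d$ with the following property. For each $J\subseteq\{1,\dots,M\}$ with $|J|\in\{0,b\}$, there is a point $y_J$ such that

$$h_i(y_J)>0\iff i\in J.\tag{8}$$

Take $\mathcal L=\{1,\dots,M\}^k$, where a label carries the $k$ functions that it lists. If at least $b$ indices occur in no label of the support of $\lambda$, let $J$ consist of the first $b$ of them. Otherwise let $J=\emptyset$. Then $A(\lambda)=y_J$ is a rule, and we apply Lemma 3.2.

Let $W\sim\mathrm{Bin}(S,\sigma)$ count the active scenarios, and let $Z$ count the indices that occur in none of them. If $W\ge1$ and $Z\ge b$, the solutions described in Lemma 3.2(b) satisfy

$$\hat q_2(\hat x)=0,\qquad q_2(\hat x)=\sigma\big(1-(1-b/M)^k\big)\ge\sigma\big(1-e^{-bk/M}\big).\tag{9}$$

Given $W$, the variable $Z$ is a sum of pairwise negatively correlated indicators. Its variance is therefore at most its mean, which is

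$$M(1-1/M)^{kW}\ge R:=M\exp\Big(-\frac{kW}{M-1}\Big).$$

Chebyshev's inequality gives

$$P(Z<b\mid W)\le4/R\qquad\text{whenever }R\ge2b.\tag{10}$$

Now put $b=\lfloor(n-3)/2\rfloor$ and $d=2b$. If $n$ is even, add an idle coordinate. The functions

$$h_i(y)=-i^{2b}+\sum_{l=0}^{2b-1}y_l\,i^l$$

satisfy (8) for every $M$. Indeed, take $y_\emptyset=0$, and for $|J|=b$ choose $y_J$ so that $h_i(y_J)=\frac12-\prod_{j\in J}(i-j)^2$.

Fix $\sigma,\theta\in(0,1)$ and set

$$M=\Big\lfloor\Big(1-\frac\theta4\Big)\frac{\sigma bk}{\varepsilon}\Big\rfloor,\qquad S=\Big\lfloor(1-\theta)\,\frac b\varepsilon\ln\frac k\varepsilon\Big\rfloor.$$

All limits below are taken as $\varepsilon\to0$ and are uniform in $k$. Since $bk/M\to0$, the last expression in (9) is $(1+o(1))\,\varepsilon/(1-\theta/4)$, which eventually exceeds $\varepsilon$.

With probability tending to one, $1\le W\le(1+\theta/4)\sigma S$. On this event, for small $\varepsilon$,

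$$\frac{kW}{M-1}\le(1+o(1))\frac{(1+\theta/4)(1-\theta)}{1-\theta/4}\ln\frac k\varepsilon\le\Big(1-\frac\theta4\Big)\ln\frac k\varepsilon.$$

Hence $R/b\ge\frac\sigma2(k/\varepsilon)^{\theta/4}\to\infty$. By (9) and (10), with probability tending to one, the unique solution for $N=1$ has $\hat q_2=0$ and $q_2>\varepsilon$. Thus $S^*>S$ for small $\varepsilon$. Letting $\theta\to0$ proves the lower bound of Theorem 3.1. □

### 3.3. Upper bound

**Lemma 3.3.** Let $K_1,\dots,K_T\subseteq\mathbb R^n$ be polyhedra, each given by at most $k$ weak affine inequalities, and put $v(x)=\{s:x\notin K_s\}$. At most $C_n(u+1)^n(kT)^{\lfloor n/2\rfloor}$ distinct sets $v(x)$ have $u$ elements, where $C_n$ depends only on $n$.

*Proof.* Choose one witness $x$ for each set $v(x)$, and a simplex $\Sigma$ containing all witnesses in its interior. Relax all inequalities slightly and then perturb them. We can do this so that the sets of the witnesses are unchanged, no witness lies on a bounding hyperplane, and all hyperplanes, including those of $\Sigma$, are in general position.

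Fix one of the sets $v$ with $|v|=u$. Let $O$ be the nonempty set of interior points $x$ of $\Sigma$ that lie on no boundary $\partial K_s$ and have $v(x)=v$. Let $\bar x\in\overline O$ be an extreme point of $\operatorname{conv}\overline O$.

Near $\bar x$, the set $O$ is determined by those hyperplanes through $\bar x$ that belong to $\Sigma$ or to a polyhedron containing $\bar x$. If there were fewer than $n$ of them, $\overline O$ would contain a segment centred at $\bar x$. So there are exactly $n$. Let $B$ index the polyhedra to which they belong. Then

$$|B|\le n,\qquad B\cap v(\bar x)=\emptyset,\qquad v(\bar x)\subseteq v\subseteq v(\bar x)\cup B.$$

In particular, each point $\bar x$ arises from at most $2^n$ sets $v$.

Following [8], keep each $K_s$ independently with probability $1/(u+1)$, and intersect the kept polyhedra with $\Sigma$. The point $\bar x$ is a vertex of this polytope if all of $B$ and none of $v(\bar x)$ are kept. This has probability at least $e^{-1}(u+1)^{-n}$.

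By the upper bound theorem [16], a polytope in $\mathbb R^n$ given by $H$ inequalities has $O(H^{\lfloor n/2\rfloor})$ vertices, with a constant depending only on $n$. Here $H\le kT+n+1$. Taking the expected number of vertices proves the lemma. □

We claim that, for each $\theta\in(0,1)$ and each constraint with at most $k$ affine rows,

$$P\big(\exists x\in\mathbb R^n:\ \hat q_j(x)=0,\ q_j(x)>\varepsilon\big)\le C_{n,\theta}\,(k/\varepsilon)^{\lfloor n/2\rfloor}e^{-(1-\theta)\varepsilon S}.\tag{11}$$

Choose an integer $l$ with $l/(l+1)\ge1-\theta/2$, and draw $lS$ further scenarios. A median of a binomial variable is at least the integer part of its mean. Hence a point as in (11) violates at least $u_0=\lfloor l\varepsilon S\rfloor$ of the new scenarios with probability at least $1/2$.

Condition on all $T=(l+1)S$ scenarios and order them at random. A fixed set of $u$ scenarios avoids the first $S$ positions with probability at most $(1-S/T)^u\le e^{-u/(l+1)}$. By Lemma 3.3, the probability in (11) is at most

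$$2C_n(kT)^{\lfloor n/2\rfloor}\sum_{u\ge u_0}(u+1)^ne^{-u/(l+1)}\le C'_{n,\theta}\,(k/\varepsilon)^{\lfloor n/2\rfloor}(1+\varepsilon S)^{2n}e^{-(1-\theta/2)\varepsilon S}.$$

Absorbing the polynomial factor gives (11). Therefore every

$$S\ge\frac1{(1-\theta)\varepsilon}\Big(\Big\lfloor\frac n2\Big\rfloor\ln\frac k\varepsilon+\ln\frac{C_{n,\theta}}\delta\Big)$$

is sufficient. This finishes the proof of Theorem 3.1. □

### 3.4. Lipschitz constraints

The estimate of [2, Section 3.2.2] concerns points that satisfy the sampled constraints with a margin $\tau$. As in [15], we impose the margin on the functions $g_{ji}$. We show that the term $n\ln(LD/\tau)$ is needed even for the unique solution of a linear penalty problem.

**Theorem 3.4.** Fix $n\ge5$, $\sigma\in(0,1)$ and $0<\varepsilon\le\sigma/2$. For small $\tau>0$, let

$$S=\Big\lfloor\frac{n-4}{8\varepsilon}\ln\frac1\tau\Big\rfloor.$$

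There is a problem as in Lemma 3.2, with $X\subseteq[0,1]^n$ and all rows $4$-Lipschitz in the maximum norm, for which the following holds with probability tending to one as $\tau\to0$. For $N\le1$, problem (4) has a unique solution $\hat x$, and

$$g_{2i}(\hat x,\omega^s)\le-\tau\ \text{ for all }i,s,\qquad q_2(\hat x)>\varepsilon.$$

*Proof.* Put $d'=n-4$ and $G=\lfloor(2d'\tau)^{-1/2}\rfloor$. For each of the $M=G^{d'}$ points $\zeta\in\{1/G,\dots,1\}^{d'}$, define on $\mathbb R^{d'}\times\mathbb R$

$$h_\zeta(y',y'')=\tau+\frac{2\langle\zeta,y'\rangle-\|\zeta\|^2}{d'}-y'',\qquad y_\zeta=\Big(\zeta,\frac{\|\zeta\|^2}{d'}\Big),$$

and let $y_\emptyset=(0,1)$. Then $h_\zeta(y_{\zeta'})=\tau-\|\zeta-\zeta'\|^2/d'$, which equals $\tau$ for $\zeta=\zeta'$ and is at most $-\tau$ otherwise. Also $h_\zeta(y_\emptyset)\le-\tau$. So (8) holds with $b=1$ and with margin $\tau$.

Use the rule of Section 3.2 with $k=\lceil2\varepsilon M/\sigma\rceil$. The resulting set $X$ lies in $[0,1]^n$. In each row, the absolute values of the coefficients of $x$ sum to at most $4$. The solution has $z=1$, so it inherits the margin.

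Since $1-e^{-2t}>t$ on $(0,1/2]$, the last expression in (9) exceeds $\varepsilon$. With probability tending to one, $1\le W\le\frac32\sigma S$. As $\ln M\sim\frac{d'}2\ln(1/\tau)$, on this event

$$\frac{kW}{M-1}\le(3+o(1))\,\varepsilon S\le\Big(\frac34+o(1)\Big)\ln M.$$

Thus $R\to\infty$, and (10) completes the proof. □

## 4. COMPARISON WITH THE DIRECT APPROXIMATION

The failure in Theorem 2.2 cannot occur for (2), by the standard argument of [5]. Let the problem be convex, and let $\tilde x$ be the first minimizer of (2), if it is feasible. Then $\tilde x$ is also the first minimizer of $f$ under those pairs of a constraint and a scenario that it satisfies. By (H), at most $n$ of the $mS$ pairs determine it. The point determined by a fixed choice of pairs is independent of the remaining scenarios. Hence

$$P\big(\hat q_j(\tilde x)\le\gamma,\ q_j(\tilde x)>\varepsilon\big)\le(mS+1)^n\,P\big(\mathrm{Bin}(S-n,\varepsilon)\le\gamma S\big).\tag{12}$$

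For $\gamma<\varepsilon$, this bound is summable in $S$.

Consider the problem of Theorem 2.2 with $\pi_j<\gamma_j<\varepsilon_j$ for $j<m$ and $0\le\gamma_m<\varepsilon_m<\sigma$. Almost surely, $x^*$ is feasible for (2) for all large $S$, so $f(\tilde x)=0$. By (12) and the Borel–Cantelli lemma, $\tilde x$ is eventually an optimal solution of (1). On the same samples, (4) returns only infeasible points or $x^\circ$.

Individual guarantees for convex penalties are restored by drawing an independent sample for each constraint. Conditionally on the other samples, their penalties become a part of $f$, and Proposition 2.1 applies to $q_j$ alone. If the first minimizer violates no scenario of its own sample, it solves a convex scenario program, to which [6] applies under its usual regularity assumptions. Table 1 collects the results.

| Approximation | Convex constraints | At most $k$ affine rows |
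|---|---|---|
| Direct, first minimizer | $O\big(\frac n\varepsilon\ln\frac{mn}\varepsilon\big)$ | the same |
| Penalty, separate samples, first minimizer | $O(n/\varepsilon)$ | the same |
| Penalty, two constraints, common sample | no finite size | $\big(\frac n2+O(1)\big)\frac1\varepsilon\ln\frac k\varepsilon$ |

**Tab. 1.** Sample size after which a constraint without sampled violations has violation probability at most $\varepsilon$, at fixed confidence and with linear penalties. The last entry holds for fixed $n\ge5$ and $\varepsilon\to0$.

## 5. CONCLUSION

When several convex chance constraints share a sample, the sampled penalty problem controls their total violation probability, and in the worst case a single constraint can carry all of it unnoticed. For linear constraints, the worst-case sample size is essentially that of a guarantee uniform over all points. We have determined its leading coefficient up to an additive error of at most two, and the exact value remains open.

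Our examples use a singular distribution or polytopes with very many vertices, so they do not contradict the good numerical performance reported in [2]. They show that a general guarantee for individual constraints needs separate samples or assumptions beyond convexity and (i)–(iv).
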